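# On the Cost of Computing Distance and Kernel Measures of Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample distance covariance of two real variables can be computed in $O(n\log n)$ time. We ask what happens to this cost when one conditions on a third real variable, and find that the distance and kernel measures lead to different graph problems. Up to polylogarithmic factors, evaluating the averaged conditional distance covariance with any of the usual compactly supported windows is equivalent to *counting triangles* in a graph with $n$ edges. Evaluating the Hilbert–Schmidt norm of the conditional cross-covariance operator with distance-induced kernels is equivalent to *counting four-cycles*, whether the operator is estimated by local averaging or by ridge regression. This gives algorithms running in $O(n^{1.41})$ and $O(n^{1.48})$ time, and shows that further progress on either statistic is the same thing as progress on the corresponding graph problem. We also show that a fast algorithm that works only on typical independent uniform samples can be used to count triangles in arbitrary dense graphs.

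***Keywords—*** conditional distance covariance, conditional cross-covariance operator, fine-grained complexity, cycle counting, average-case hardness

## 1 Introduction

Nonparametric tests of conditional independence are run many times over in causal discovery and feature selection, and the cost of the test statistic often decides how much data can be used. Two families of statistics are common. The first extends distance covariance (Székely et al., 2007) to the *conditional distance covariance* of Wang et al. (2015). The second uses the Hilbert–Schmidt norm of a *conditional cross-covariance operator* between reproducing kernel Hilbert spaces (Fukumizu et al., 2004; Zhang et al., 2011).

Without conditioning, the two families coincide (Sejdinovic et al., 2013). For real variables and the Euclidean distance, their common sample version takes $O(n\log n)$ time (Huo and Székely, 2016; Chaudhuri and Hu, 2019).

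Sheng and Sriperumbudur (2019) compared the conditional versions. They wrote the kernel measure as a double integral over the conditioning variable, and recovered an averaged distance measure as its diagonal limit. They also gave three estimators: a window estimator of the distance measure costing $O(n^3)$, and window and ridge estimators of the kernel measure costing $O(n^4)$ and $O(n^3)$. On this basis they judged the two measures computationally similar.

Later work evaluates the distance statistic by dense matrix products in quadratic memory (Kavak et al., 2026). Random features give fast approximations to the kernel statistic (Strobl et al., 2019). For real variables, running the univariate algorithm once per window evaluates the distance statistic in $O(n^2\log n)$ time. We know of no earlier subquadratic algorithm that evaluates any of the three estimators to full precision, and of no lower bound.

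The aim of this work is to identify the cost of these estimators when $X$, $Y$ and $Z$ are real and all kernels are induced by the Euclidean distance. We make three contributions.

First, in Theorem 4 (Section 5), we show that the distance estimator is equivalent to counting triangles, for every piecewise polynomial window of the kind defined in Section 2. Some condition on the window is needed, since a Gaussian window allows nearly linear time (Proposition 5).

Second, in Theorem 6 (Section 6), we show that both kernel estimators are equivalent to counting four-cycles. These equivalences are deterministic and rest on no complexity hypothesis.

Third, in Theorem 8 (Section 7), we reduce worst-case triangle counting to evaluating the estimators on i.i.d. uniform data. The difficulty is therefore present under the null hypothesis.

The closest results we know concern other objects. Dudek and Gawrychowski (2020) showed that counting certain permutation patterns of length four is equivalent to counting four-cycles. Duraj et al. (2020) showed that sums over pairs in arbitrary ranges of an array are equivalent to per-edge triangle counting. In our setting the ranges slide, so the sums over pairs are easy and the cycles come from terms of higher order.

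We borrow three ideas. The dyadic passage from comparisons to sparse graphs comes from the two papers just cited. The use of finite differences to turn a piecewise polynomial into an equality test appears in Labib et al. (2019). Random self-reduction through binary expansions is used by Boix-Adserà et al. (2019) and Dalirrooyfard et al. (2020).

Section 2 fixes notation, Section 3 recalls the estimators, and Section 4 develops tools for the two directions of the reductions. The main results are in Sections 5–7.

## 2 Definitions and Notation

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th coordinate vector, and $\circ$ for the entrywise product. Throughout,
$$k(s,t)=|s|+|t|-|s-t|$$
is the distance-induced kernel on $\mathbb R$, so $k(s,t)=2\min(s,t)$ for $s,t\ge0$. Its reproducing kernel Hilbert space consists of the absolutely continuous $f$ with $f(0)=0$ and $\|f\|^2=\frac12\int (f')^2<\infty$. The Gram matrices of a sample $(X_i,Y_i,Z_i)_{i=1}^n\subset\mathbb R^3$ are $K_X$, $K_Y$ and $K_Z$. Ties are allowed.

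A *window* is an even function $\kappa\ge0$ that is positive on $(-1,1)$ and zero outside $[-1,1]$, and is a polynomial of degree at most $r$ between consecutive points of a finite set of *knots* containing $\pm1$. The knots, the values there, and the coefficients are rational. The box $\mathbf 1_{[-1,1]}$ and the triangular, Epanechnikov, biweight and tricube kernels are windows. The window is fixed, and constants may depend on it.

Time is measured on a word RAM with logarithmic word size. An instance has *precision* $B\ge\log_2 n$ if the data and tuning parameters are multiples of $2^{-B}$ of absolute value at most $2^B$. To *evaluate* a statistic is to output it with error at most $2^{-B}$. The notation $\widetilde O$ hides factors polynomial in $B$, or in $\log m$ for a graph with $m$ edges.

For $\ell\in\{3,4\}$, a statistic is *equivalent to counting $\ell$-cycles* if both of the following can be done deterministically.

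- The statistic is evaluated in $\widetilde O(n)$ time plus $\widetilde O(1)$ counts of $\ell$-cycles in simple graphs with $O(n)$ edges.
- The $\ell$-cycles of a graph with $m$ edges are counted in $\widetilde O(m)$ time plus $\widetilde O(1)$ evaluations with $n=O(m)$ and $B=O(\log m)$.

A *layered graph* has $\ell$ cyclically ordered layers, with edges only between consecutive layers. A *layered cycle* has one vertex in each layer. Layered cycles can be counted from ordinary $\ell$-cycle counts by inclusion–exclusion over sets of layers. Conversely, if a graph has adjacency matrix $\mathbf A$, then $\ell$ copies of its vertex set joined according to $\mathbf A$ have $\operatorname{Tr}\mathbf A^\ell$ layered cycles, and
$$\operatorname{Tr}\mathbf A^3=6\,\#\text{triangles},\qquad \operatorname{Tr}\mathbf A^4=8\,\#\text{four-cycles}+2\sum_v\deg(v)^2-2m.$$
We may therefore work with layered cycles. Adjacency is written $u\sim v$.

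## 3 Distance and Kernel Estimators

We recall the estimators of Sheng and Sriperumbudur (2019, Section 6). For a bandwidth $h>0$, put
$$\kappa_{ja}=\kappa\Big(\frac{Z_a-Z_j}{h}\Big),\qquad \kappa_j=(\kappa_{ja})_{a\in[n]},\qquad \theta_j=\sum_a\kappa_{ja},\qquad M_j=\frac{\operatorname{diag}(\kappa_j)}{\theta_j}-\frac{\kappa_j\kappa_j^\top}{\theta_j^2}.$$
The local cross-covariance operator at $Z_j$ is $\widehat\Sigma_j=\sum_{a,c}(M_j)_{ac}\,k(\cdot,Y_c)\otimes k(\cdot,X_a)$. Its squared Hilbert–Schmidt norm is the squared sample conditional distance covariance at $Z_j$. The distance estimator and the window estimator of the kernel measure are
$$\widehat D=\frac1n\sum_j\|\widehat\Sigma_j\|_{HS}^2,\qquad \widehat H_{\mathrm w}=\frac1{n^2}\sum_{j,l}k(Z_j,Z_l)\langle\widehat\Sigma_j,\widehat\Sigma_l\rangle_{HS}.$$
With $\ddot X=(X,Z)$ carrying the product kernel and $\lambda>0$, the ridge estimator is
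$$\widehat H_{\mathrm r}=\big\|\widehat\Sigma_{Y\ddot X}-\widehat\Sigma_{YZ}(\widehat\Sigma_{ZZ}+\lambda I)^{-1}\widehat\Sigma_{Z\ddot X}\big\|_{HS}^2,$$
where the operators are the centered empirical cross-covariance operators.

We need a more explicit form of $\widehat H_{\mathrm r}$. Let $\Gamma=I-n^{-1}\mathbf 1\mathbf 1^\top$ and $\Pi_Zf=(f(Z_i))_i$, and define $\Pi_Y$ and $\Pi_{\ddot X}$ likewise. Then $\widehat\Sigma_{YZ}=n^{-1}\Pi_Y^*\Gamma\Pi_Z$, and similarly for the other pairs. So the operator inside the norm is $n^{-1}\Pi_Y^*R\,\Pi_{\ddot X}$, where
$$R=\Gamma-\Gamma\Pi_Z(\Pi_Z^*\Gamma\Pi_Z+n\lambda I)^{-1}\Pi_Z^*\Gamma,\qquad 0\preceq R\preceq I.$$
Hence
$$\widehat H_{\mathrm r}=n^{-2}\operatorname{Tr}[(K_X\circ K_Z)RK_YR].\tag{1}$$

The vector $Ry$ is the residual of kernel ridge regression with an intercept, that is, of minimizing $\sum_i(y_i-f(Z_i))^2+\frac{n\lambda}2\int(f')^2$ over all absolutely continuous $f$. Let $z_1<\dots<z_s$ be the distinct values of the $Z_i$, with multiplicities $n_p$, and let $E_{ip}=\mathbf 1\{Z_i=z_p\}$. The minimizer is linear between consecutive $z_p$ and constant beyond the extreme ones. The normal equations therefore give
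$$R=I-EA^{-1}E^\top,\qquad (Af)_p=n_pf_p+\mu_{p-1}(f_p-f_{p-1})+\mu_p(f_p-f_{p+1}),\tag{2}$$
with $\mu_p=n\lambda/(2(z_{p+1}-z_p))$ and $\mu_0=\mu_s=0$.

All three estimators have the form
$$S=\sum_{a,b,c,d}(K_X)_{ab}(K_Y)_{cd}\,\langle T(e_a,e_c),T(e_b,e_d)\rangle,\tag{3}$$
where $T$ is a bilinear map that does not depend on the $X_i$ or $Y_i$. For $\widehat D$, $\widehat H_{\mathrm w}$ and $\widehat H_{\mathrm r}$ respectively, $T(\alpha,\gamma)$ is
$$\frac1{\sqrt n}(\alpha^\top M_j\gamma)_{j\in[n]},\qquad \frac1n\sum_j(\alpha^\top M_j\gamma)\,k(\cdot,Z_j),\qquad \frac1n\sum_a\alpha_a(R\gamma)_a\,k(\cdot,Z_a).\tag{4}$$

## 4 Reductions between Samples and Graphs

Section 4.1 converts sums over observations into cycle counts. Section 4.2 shows how evaluations of (3) give access to a multilinear form in which a graph can be encoded.

### 4.1 From sums to cycles

Call an $n\times n$ matrix *elementary* if its entries are $f_ag_b\mathbf 1\{p_a=q_b\}$. Call it *decomposable* if it is given as a sum of $\widetilde O(1)$ elementary matrices. All numbers here have $\widetilde O(1)$ bits over a common denominator.

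**Proposition 1.**

*(i) The identity, rank-one matrices, comparison matrices $(\mathbf 1\{s_a<t_b\})_{a,b}$, and $K_X,K_Y,K_Z$ can be put in decomposable form in $\widetilde O(n)$ time. So can the transpose of a decomposable matrix and the sum or entrywise product of two.*

*(ii) A decomposable matrix can be applied to a vector in $\widetilde O(n)$ time.*

*(iii) For $\ell\in\{3,4\}$, the trace of a product of $\ell$ decomposable matrices can be computed in $\widetilde O(n)$ time plus $\widetilde O(1)$ counts of $\ell$-cycles in graphs with $O(n)$ edges.*

*Proof.* (i) Replace the $s_a$ and $t_b$ by their ranks among the distinct values of the merged list. Then $s_a<t_b$ exactly when, at some binary position, $s_a$ has a 0, $t_b$ has a 1, and the higher digits agree. This position is unique, and each position contributes one elementary matrix. An entrywise product of elementary matrices is elementary, with pairs of labels as labels. The Gram matrices follow from $|s-t|=(t-s)\mathbf 1\{s<t\}+(s-t)\mathbf 1\{t<s\}$. The other claims are immediate.

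(ii) An elementary matrix equals $UV^\top$, where $U$ and $V$ have at most one nonzero entry per row.

(iii) By linearity, take the factors to be elementary. Then
$$\operatorname{Tr}(U_1V_1^\top\cdots U_\ell V_\ell^\top)=\operatorname{Tr}\big((V_1^\top U_2)\cdots(V_\ell^\top U_1)\big),$$
and each factor on the right has at most $n$ nonzero entries. Clear denominators and split each factor by sign and binary digit. This leaves $\widetilde O(1)$ traces of products of 0–1 matrices, each of which counts layered cycles. ∎

Now sort the sample so that $Z_1\le\dots\le Z_n$. For fixed $a$, the indices $j$ for which $(Z_a-Z_j)/h$ lies in a given piece of $\kappa$, or at a given knot, form an interval. Binary search finds its endpoints. After expanding the polynomial pieces into monomials, we find that
$$\kappa_{ja}\ \text{ is a sum of } O(1) \text{ terms }\ \xi(j)\,\xi'(a)\,\mathbf 1\{j\ge t(a)\},\tag{5}$$
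with *thresholds* $t(a)\in[n+1]$. All the functions involved can be tabulated in $\widetilde O(n)$ time. When thresholds $t_1(a),t_2(b),\dots$ are compared, ties are broken by the subscript.

**Proposition 2.** *Let $P,Q$ be decomposable and let $t_1,\dots,t_4$ be threshold maps.*

*(i) All the numbers $\theta_j$ and $\kappa_j^\top P\kappa_j$, $j\in[n]$, can be computed in $\widetilde O(n)$ time.*

*(ii) The sum of $P_{ab}Q_{ac}$ over the triples for which $t_1(a),t_2(b),t_3(c)$ are in a prescribed order is the trace of a product of three decomposable matrices.*

*(iii) The sum of $P_{ab}Q_{cd}$ over the quadruples for which $t_1(a),t_2(b),t_3(c),t_4(d)$ are in a prescribed order is a signed sum of at most two traces of products of four decomposable matrices.*

*Proof.* Abbreviate $t_1(a)<t_2(b)$ to $a\prec b$, and so on.

(i) By (5), the $\theta_j$ are obtained from prefix sums. For the quadratic forms, absorb the factors $\xi'$ into $P$. It remains to compute, for all $j$,
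$$\sum_{a,b}P_{ab}\mathbf 1\{j\ge t_1(a),\,j\ge t_2(b)\}=\sum_{a:\,t_1(a)\le j}\ \sum_bP_{ab}\mathbf 1\{b\prec a\}+\sum_{b:\,t_2(b)\le j}\ \sum_aP_{ab}\mathbf 1\{a\prec b\}.$$
The inner sums are matrix–vector products, and the outer sums are prefix sums.

(ii) The indicator of an order is a product of comparisons, and any two of $a,b,c$ are adjacent in the cycle $(a,b,c)$.

(iii) After transposing or exchanging $P$ and $Q$, three orders remain. The order $a\prec b\prec c\prec d$ is determined by comparisons along the cycle $(a,b,c,d)$. The order $a\prec c\prec d\prec b$ is determined by comparisons along the cycle $(a,b,d,c)$. Both cycles contain the edges $ab$ and $cd$, so these two sums are traces. For the third order,
$$\mathbf 1\{a\prec c\prec b\prec d\}=\mathbf 1\{a\prec b\}\mathbf 1\{b\prec d\}\mathbf 1\{c\prec d\}\mathbf 1\{a\prec c\}-\mathbf 1\{a\prec b\prec c\prec d\},$$
and the first term on the right uses only the cycle $(a,b,d,c)$. ∎

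### 4.2 From the statistic to a multilinear form

Fix the $Z_i$, the tuning parameter, and a power of two $N$. A *labelling* gives each observation an $X$-label and a $Y$-label, both in $[N]\times\{1,2\}$. A *weight system* consists of vectors in $\mathbb R^n$:

- $\alpha^u$ and $\beta^u$, for $u\in[N]$, supported on the observations with $X$-label $(u,1)$ and $(u,2)$ respectively;
- $\gamma^v$ and $\delta^v$, for $v\in[N]$, supported on the observations with $Y$-label $(v,1)$ and $(v,2)$ respectively.

It is thus specified by $2n$ numbers, its *weights*. Define
$$\Lambda=\sum_{u,v}\Big[\langle T(\alpha^u,\gamma^v),T(\beta^u,\delta^v)\rangle+\langle T(\alpha^u,\delta^v),T(\beta^u,\gamma^v)\rangle\Big].\tag{6}$$
Let $\mathbb G_B$ be the set of multiples of $2^{-B}$ in $[0,1)$.

**Proposition 3.** *For every $c_0$ there is a constant $C$ with the following property. Let $B\ge C\log n$. Suppose that $N$, the $|Z_i|$ and the absolute values of the weights are at most $n^{c_0}$, and that the weights are known to within $n^{-C}$.*

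*(i) $\Lambda$ can be computed to within $n^{-3}$ deterministically, in $\widetilde O(n)$ time plus $O(\log^4n)$ evaluations of $S$ at precision $B$ on samples with the given $Z_i$.*

*(ii) Suppose the $2n$ labels are independent, uniform, and independent of the $Z_i$, and the weights are functions of the labels and the $Z_i$. Then the same can be done by a randomized procedure with failure probability $O(1/n)$, such that in each single evaluation the $X_i$ and $Y_i$ are i.i.d. uniform on $\mathbb G_B$ and independent of the $Z_i$.*

*Proof.* The entries of $M_j$ and $R$ are bounded by 1, so $\|T(e_a,e_c)\|\le n^{O(1)}$. After rounding and rescaling, we may assume that the weights are integers of size $n^{O(1)}$ and that $\Lambda$ is wanted to within $n^{-O(1)}$.

Let $\epsilon=1/(4N)$ and choose offsets $o_i\in[0,\epsilon)$. Given a bit $x_i$, set
$$X_i=\frac{u-1}N+o_i+\begin{cases}3\epsilon x_i&\text{if the $X$-label of $i$ is }(u,1),\\ \epsilon+\epsilon x_i&\text{if it is }(u,2).\end{cases}\tag{7}$$
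For $0\le s<s'$ and $0\le t<t'$,
$$k(s',t')-k(s',t)-k(s,t')+k(s,t)=2\,\big|[s,s']\cap[t,t']\big|.$$
If $s,s'$ are the two possible values of an observation labelled $(u,1)$, and $t,t'$ those of an observation labelled $(u',2)$, this equals $2\epsilon\mathbf 1\{u=u'\}$.

Take two bit assignments $x,x'$ on the observations with labels $(\cdot,1)$, and two assignments $\tilde x,\tilde x'$ on the others. Let $\alpha^u$ and $\beta^u$ be the restrictions of $x-x'$ and $\tilde x-\tilde x'$ to the labels $(u,1)$ and $(u,2)$. In the following alternating sum, an entry cancels whenever its two indices are of the same kind. Hence
$$K_X(x,\tilde x)-K_X(x',\tilde x)-K_X(x,\tilde x')+K_X(x',\tilde x')=2\epsilon\sum_u\big(\alpha^u\beta^{u\top}+\beta^u\alpha^{u\top}\big).$$
Treat $Y$ in the same way, with its own offsets. Since (3) is bilinear in $(K_X,K_Y)$, an alternating sum of sixteen values of $S$ equals $8\epsilon^2\Lambda$ for these weights.

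In general, write each weight as $p-p'$ with integers $0\le p,p'<2^L$ and $L=O(\log n)$, and expand $p$ and $p'$ in binary. The form (6) is linear in each of the four families. So $\Lambda$ is a linear combination of $16L^4$ values of $S$, with coefficients of size $n^{O(1)}$. Zero offsets give (i).

For (ii), draw the offsets independently and uniformly from $\mathbb G_B\cap[0,\epsilon)$. Choose $2^L$ to exceed $n^2$ times the bound on the weights. Independently for each weight, draw $p'$ uniformly and let $p$ be $p'$ plus the weight, modulo $2^L$. With probability at least $1-2/n$ no sum wraps around, and then the output is correct.

A single evaluation uses, for each of the $2n$ coordinates, one binary digit of the corresponding $p$ or $p'$. Conditionally on the $Z_i$, the labels and the offsets, these digits are independent fair bits. Finally, (7) is a bijection from triples (label, offset, bit) onto $\mathbb G_B$. ∎

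## 5 Conditional Distance Covariance and Triangles

Expanding the norm gives
$$\|\widehat\Sigma_j\|_{HS}^2=\frac{\kappa_j^\top(K_X\circ K_Y)\kappa_j}{\theta_j^2}-\frac2{\theta_j^3}\sum_{a,b,c}\kappa_{ja}\kappa_{jb}\kappa_{jc}(K_X)_{ab}(K_Y)_{ac}+\frac{(\kappa_j^\top K_X\kappa_j)(\kappa_j^\top K_Y\kappa_j)}{\theta_j^4}.\tag{8}$$
In the middle term, $X$ links $a$ to $b$ and $Y$ links $a$ to $c$. Without conditioning this is a path, which is why distance covariance is easy. Summing over $j$ links $b$ to $c$ through $Z$ and closes a triangle.

**Theorem 4.** *For every window, $\widehat D$ is equivalent to counting triangles.*

*Proof.* **Evaluating $\widehat D$.** Proposition 2(i) gives the first and third terms of (8) for all $j$. In the middle term, round $\theta_j^{-3}$ to $O(B)$ binary digits, insert (5), and sum over $j$. This yields $O(1)$ sums
$$\sum_{a,b,c}P_{ab}Q_{ac}\,F\big(\max\{t_1(a),t_2(b),t_3(c)\}\big),$$
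where $P,Q$ are decomposable and $F(t)=\sum_{j\ge t}\xi_j$ for a tabulated vector $\xi$. Once the order of the thresholds is fixed, the last factor depends on one index and can be absorbed into $P$ or $Q$. Propositions 2(ii) and 1(iii) finish this direction.

**Counting triangles.** Take a layered graph with layers $\mathcal U,\mathcal V,\mathcal W$, with $m$ edges and no isolated vertices. Number each layer from 1 and set $h=1$. Let $d_0$ be the smaller of 1 and the least distance between knots. Choose a power of two $\eta$ of order $1/m$ such that the nodes
$$z_{w,i}=((r+2)w+i)\eta,\qquad w\in\mathcal W,\quad 0\le i\le r+1,$$
lie in $(0,d_0/2)$. Put
$$\Phi_w(z)=\sum_{i=0}^{r+1}(-1)^i\binom{r+1}i\kappa(z_{w,i}-z).$$
A difference of order $r+1$ annihilates each polynomial piece. So $\Phi_w(z)\ne0$ only if $[z_{w,0}-z,\,z_{w,r+1}-z]$ contains a knot. For fixed $z$, these intervals are disjoint and together lie in an interval shorter than $d_0$. Therefore
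$$\Phi_w\Phi_{w'}=0\qquad(w\ne w').\tag{9}$$

We create the following observations, specifying only their $Z$-values.

- For each edge $uw$ or $vw$ with $w\in\mathcal W$, create $r+2$ new observations at the nodes $z_{w,i}$. Let $\chi^{uw}$ or $\chi^{vw}$ be the vector with entries $(-1)^i\binom{r+1}i$ on them and zeros elsewhere.
- For each $w$, create a *probe* at $z_w^*=z_{w,0}+\eta/2-1$.
- At $Z=0$, create an observation $a(u,v)$ for each edge $uv$ between $\mathcal U$ and $\mathcal V$, and an observation $a(u)$ for each $u\in\mathcal U$.

Then $n=\Theta(m)$. Define
$$g_w=\sum_j\theta_j^{-3}\kappa(Z_j)\Phi_w(Z_j)^2.$$
On $(0,d_0/2]$, the function $t\mapsto\kappa(1-t)$ is a positive polynomial, so it is at least a constant times $t^r$. At the probe, $\Phi_w(z_w^*)=\kappa(1-\eta/2)$ and $\kappa(z_w^*)=\kappa(1-z_{w,0}-\eta/2)$. Hence $g_w\ge n^{-O(1)}$. Each $j$ contributes to at most one $g_w$, which is found by checking the knots. So all the $g_w$ can be computed to $O(\log n)$ digits in $\widetilde O(n)$ time.

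Take
$$\alpha^u=\sum_{v\sim u}(e_{a(u,v)}-e_{a(u)}),\quad \gamma^v=\sum_{u\sim v}e_{a(u,v)},\quad \beta^u=\sum_{w\sim u}\chi^{uw},\quad \delta^v=\sum_{w\sim v}g_w^{-1}\chi^{vw},\tag{10}$$
where $u,v,w$ range over $\mathcal U,\mathcal V,\mathcal W$. The vectors $\alpha^u,\beta^u$ have pairwise disjoint supports, as do the $\gamma^v,\delta^v$. So they form a weight system for a suitable labelling.

Write $\bar\alpha(j)=\kappa_j^\top\alpha/\theta_j$, so that $\alpha^\top M_j\gamma=\overline{\alpha\circ\gamma}(j)-\bar\alpha(j)\bar\gamma(j)$. The products $\alpha^u\circ\delta^v$, $\beta^u\circ\gamma^v$ and $\beta^u\circ\delta^v$ vanish. By (4) and (6),
$$n\Lambda=\sum_{u,v}\sum_j\Big(2\bar\alpha^u(j)\bar\gamma^v(j)-\overline{\alpha^u\circ\gamma^v}(j)\Big)\bar\beta^u(j)\bar\delta^v(j).\tag{11}$$
The entries of $\alpha^u$ sum to zero and all sit at $Z=0$, so $\bar\alpha^u=0$. Using (9), we also have
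$$\overline{\alpha^u\circ\gamma^v}(j)=\mathbf 1\{u\sim v\}\frac{\kappa(Z_j)}{\theta_j},\qquad \bar\beta^u(j)\bar\delta^v(j)=\sum_{w\sim u,\ w\sim v}\frac{\Phi_w(Z_j)^2}{g_w\theta_j^2}.$$
Thus $-n\Lambda$ is the number of triangles, and Proposition 3(i) recovers it. ∎

The reduction from triangles uses the knots of the window. For the Gaussian, the expansion behind the fast Gauss transform (Greengard and Strain, 1991) removes the difficulty.

**Proposition 5.** *If $\kappa(t)=e^{-t^2/2}$, then $\widehat D$ can be evaluated in $\widetilde O(n)$ time for every bandwidth.*

*Proof.* Since $\theta_j\ge1$, it suffices to know each $\kappa_{ja}$ to within $2^{-B'}$, where $B'$ is a large multiple of $B$. Group the indices $j$ by $q=\lfloor Z_j/h\rfloor$. Within a group, put $s_j=Z_j/h-q\in[0,1)$ and $t_a=Z_a/h-q$. Discard the observations with $|t_a|>B'$. For the others, truncate the power series of the last factor in
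$$\kappa_{ja}=e^{-s_j^2/2}e^{-t_a^2/2}e^{s_jt_a}$$
after $O(B')$ terms.

Every $\kappa_j$ in the group is now a linear combination of the same $O(B)$ vectors. So $\theta_j$ and the sums in (8) are linear combinations of $\widetilde O(1)$ numbers of the forms $\mathbf 1^\top f$, $f^\top Pf'$ and $\sum_af_a(K_Xf')_a(K_Yf'')_a$, with $P$ decomposable. By Proposition 1(ii), each takes time nearly linear in the number of retained observations. Each observation is retained in $O(B)$ groups. ∎

## 6 Kernel Measures and Four-Cycles

In (8), the term with four indices factorizes because both operators are taken at the same $Z_j$. The kernel measure also pairs different values of $Z$, and the factorization is lost.

**Theorem 6.** *For every window, $\widehat H_{\mathrm w}$ is equivalent to counting four-cycles. So is $\widehat H_{\mathrm r}$.*

*Proof.* **Evaluating $\widehat H_{\mathrm w}$.** We have
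$$n^2\widehat H_{\mathrm w}=\sum_{a,b,c,d}(K_X)_{ab}(K_Y)_{cd}\sum_{j,l}k(Z_j,Z_l)(M_j)_{ac}(M_l)_{bd}.$$
Round $\theta_j^{-1}$ and $\theta_j^{-2}$ to $O(B)$ digits and insert (5). The rank-one parts of $M_j$ and $M_l$ contribute $O(1)$ sums
$$\sum_{a,b,c,d}P_{ab}Q_{cd}\,F\big(\max\{t_1(a),t_3(c)\},\max\{t_2(b),t_4(d)\}\big),\qquad F(s,t)=\sum_{j\ge s,\ l\ge t}\xi_j\xi'_l\,k(Z_j,Z_l),$$
with $P,Q$ decomposable.

For $j\le l$, we have $k(Z_j,Z_l)=(|Z_j|+Z_j)+(|Z_l|-Z_l)$. So the values $F(t,t)$ can be tabulated by a backward recursion using suffix sums. For $s\le t$,
$$F(s,t)=F(t,t)+\sum_{s\le j<t}\ \sum_{l\ge t}\xi_j\xi'_l\big[(|Z_j|+Z_j)+(|Z_l|-Z_l)\big]$$
is a sum of $O(1)$ products of a tabulated function of $s$ and one of $t$. The case $s\ge t$ is symmetric.

Once the order of the four thresholds is fixed, these functions can be absorbed into $P$ and $Q$, and Proposition 2(iii) applies. The diagonal parts of $M_j$ and $M_l$ force $a=c$ or $b=d$. The resulting sums have three or two indices, and the same argument applies with Proposition 2(ii) or 1(ii). Inserting an identity matrix turns a trace of three factors into one of four.

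**Evaluating $\widehat H_{\mathrm r}$.** By (1), (2) and Proposition 1, it suffices to approximate $EA^{-1}E^\top$ entrywise, to $O(B)$ digits, by a decomposable matrix. We use the classical product form of the inverse of a tridiagonal matrix. Define
$$d_1=n_1,\qquad \rho_p=\frac{\mu_p}{\mu_p+d_p},\qquad d_{p+1}=n_{p+1}+\rho_pd_p,$$
and define $d'_p$ by the same recursion run from the other end. Eliminating variables from both ends of $Af=e_q$ gives
$$(A^{-1})_{qq}=\frac1{d_q+d'_q-n_q},\qquad (A^{-1})_{pq}=\rho_p\cdots\rho_{q-1}(A^{-1})_{qq}\quad(p<q).$$

For $p<q$, consider the highest binary position at which they differ. Let $o$ be obtained from $q$ by setting all lower digits to zero. Then $p<o\le q$ and
$$(A^{-1})_{pq}=\big(\rho_p\cdots\rho_{o-1}\big)\big(\rho_o\cdots\rho_{q-1}(A^{-1})_{qq}\big).$$
Given the position, either $p$ or $q$ determines $o$. So each position contributes an elementary matrix and its transpose, tabulated with $O(n)$ multiplications. The case $p=q$ contributes one more elementary matrix.

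All the factors lie in $[0,1]$, and $d_p,d'_p\ge1$. The maps $d\mapsto\mu d/(\mu+d)$ and $d\mapsto\mu/(\mu+d)$ are 1-Lipschitz on $[1,\infty)$. Fixed-point arithmetic therefore loses only $O(\log n)$ digits.

**Counting four-cycles with $\widehat H_{\mathrm w}$.** Let the layers be $\mathcal U,\mathcal W_1,\mathcal V,\mathcal W_2$ in cyclic order. Number $\mathcal W=\mathcal W_1\cup\mathcal W_2$ with $\mathcal W_1$ first. Create the probes and the vectors $\chi^{uw},\chi^{vw}$ as in Theorem 4, but now let $g_w=\sum_j\theta_j^{-2}\Phi_w(Z_j)^2$. Again $g_w\ge n^{-O(1)}$. Put
$$\alpha^u=\sum_{w\in\mathcal W_1,\ w\sim u}\chi^{uw},\qquad \gamma^v=\sum_{w\in\mathcal W_1,\ w\sim v}g_w^{-1}\chi^{vw},\tag{12}$$
and define $\beta^u,\delta^v$ in the same way from $\mathcal W_2$.

All the supports are disjoint. By (9), $\alpha^{u\top}M_j\delta^v=0$ for every $j$. Moreover, $-\sum_j\alpha^{u\top}M_j\gamma^v$ and $-\sum_j\beta^{u\top}M_j\delta^v$ are the numbers of common neighbors of $u$ and $v$ in $\mathcal W_1$ and $\mathcal W_2$.

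Apply Proposition 3(i) twice, with all $Z_i$ translated by 1 and by 2. The $M_j$ are unchanged. Since every $Z_i>-1$, each entry of $K_Z$ is larger by 2 in the second case. So the two values of $\Lambda$ differ by $2n^{-2}$ times the number of layered four-cycles.

**Counting four-cycles with $\widehat H_{\mathrm r}$.** Keep the same layers. Suppose each edge $uw$ has its own observation $a(u,w)$ and a number $\phi_{uw}>0$, and each edge $vw$ has a vector $y^{vw}$, such that
$$(Ry^{vw})_{a(u,w')}=-\phi_{uw'}\mathbf 1\{w=w'\},\qquad 0<Z_{a(u,w_1)}\le Z_{a(u,w_2)}\quad(w_1\in\mathcal W_1,\ w_2\in\mathcal W_2).\tag{13}$$
With all sums restricted to neighbors of $u$ or $v$, put
$$\alpha^u=\sum_{w\in\mathcal W_1}\frac{e_{a(u,w)}}{2Z_{a(u,w)}\phi_{uw}},\quad \beta^u=\sum_{w\in\mathcal W_2}\frac{e_{a(u,w)}}{\phi_{uw}},\quad \gamma^v=\sum_{w\in\mathcal W_1}y^{vw},\quad \delta^v=\sum_{w\in\mathcal W_2}y^{vw}.\tag{14}$$
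By (4) and (13), $T(\alpha^u,\delta^v)=0$. In $n^2\langle T(\alpha^u,\gamma^v),T(\beta^u,\delta^v)\rangle$, each pair $w_1,w_2$ of common neighbors contributes
$$\frac{k(Z_{a(u,w_1)},Z_{a(u,w_2)})}{2Z_{a(u,w_1)}}=1.$$
Hence $n^2\Lambda$ is the number of layered four-cycles.

To arrange (13), take any $\lambda$ of precision $O(\log m)$, and place one observation at each of the levels $Z=1,\dots,3|\mathcal W|$. For $w\in\mathcal W$, let $p=3w-1$. Give each edge $uw$ a new observation $a(u,w)$ at level $p$. Give each edge $vw$ three new observations at levels $p-1$, $p$ and $p+1$.

With $A$ formed from the completed sample, let $y^{vw}$ have entries $A_{p-1,p},A_{pp},A_{p+1,p}$ on these three observations. Then $E^\top y^{vw}=Ae_p$, so $Ry^{vw}=y^{vw}-Ee_p$. This gives (13) with $\phi_{uw}=1$. The supports in (14) are disjoint and $n=\Theta(m)$, so Proposition 3(i) applies. ∎

Let $\omega$ be the exponent of matrix multiplication. Triangles in a graph with $m$ edges can be counted in time $m^{2\omega/(\omega+1)+o(1)}$ (Alon et al., 1997). Four-cycles can be counted in time $m^{(4\omega-1)/(2\omega+1)+o(1)}$ (Vassilevska Williams et al., 2015; see also Dudek and Gawrychowski, 2020). Both can be counted in time $O(m^{3/2})$ without fast matrix multiplication (Chiba and Nishizeki, 1985). By the *exponent* of a problem we mean the infimum of the $\tau$ for which it can be solved in time $\widetilde O(n^\tau)$, or $\widetilde O(m^\tau)$ for graphs.

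**Corollary 7.**

*(i) For $B=n^{o(1)}$, $\widehat D$ can be evaluated in time $n^{2\omega/(\omega+1)+o(1)}$, and both $\widehat H_{\mathrm w}$ and $\widehat H_{\mathrm r}$ in time $n^{(4\omega-1)/(2\omega+1)+o(1)}$. All three can be evaluated in time $\widetilde O(n^{3/2})$ without fast matrix multiplication.*

*(ii) The two kernel estimators have the same exponent, which is at least that of $\widehat D$. The three exponents agree if and only if counting triangles and counting four-cycles have the same exponent.*

*Proof.* Combine Theorems 4 and 6 with the algorithms above. For the inequality in (ii), split one layer of a three-layer graph into two copies joined by a perfect matching. This turns layered triangles into layered four-cycles. ∎

**Remark 1.** With $\omega<2.373$, the bounds in (i) are $O(n^{1.41})$ and $O(n^{1.48})$. With the recently announced bound $\omega\le9/4$ (OpenAI, 2026), the exponents become $18/13$ and $16/11$.

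## 7 Hardness under the Null Hypothesis

The samples constructed so far are highly structured, so one might still hope for a nearly linear algorithm on random data. The next result shows that such an algorithm would already solve a worst-case graph problem.

**Theorem 8.** *There is an absolute constant $C$ such that the following holds whenever $C\log n\le B=O(\log n)$. Let $S$ and $N_0$ be as in either of these cases:*

*(a) $S$ is $\widehat D$ or $\widehat H_{\mathrm w}$ with the box window and $(\log n)^2/n\le h\le1/2$, and $N_0=\sqrt{nh}/\log n$;*

*(b) $S=\widehat H_{\mathrm r}$ with $1/n\le\lambda\le1$, and $N_0=\sqrt n/\log n$.*

*Suppose an algorithm running in time $t(n)$ evaluates $S$ with probability at least $1-(\log n)^{-5}$ when the $3n$ coordinates of the sample are i.i.d. uniform on $\mathbb G_B$. Then the triangles of every graph with at most $N_0$ vertices can be counted, with probability $1-o(1)$, in time $\widetilde O(t(n)+n)$.*

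*Proof.* Let $N$ be the least power of two that is at least $N_0$. Pass to a layered graph with $N$ vertices in each layer. Use three layers for $\widehat D$, and four otherwise, as in the proof of Corollary 7.

Draw the $Z_i$ and the labels independently and uniformly. We construct, with probability $1-o(1)$ and in $\widetilde O(n)$ time, weights of size $n^{O(1)}$ for which $\Lambda$ determines the count. If the construction fails, we use zero weights. By Proposition 3(ii), each of the $O(\log^4n)$ samples passed to the algorithm is exactly i.i.d. uniform. A union bound then proves the theorem.

The construction selects observations with $Z$ in a specified interval and with specified labels. There are $O(N^2)$ such specifications. Each is met by a given observation with probability at least a constant times $(\log n)^2/n$. With probability $1-o(1)$, each is therefore met at least twice, and the required observations are found by sorting.

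**(a)** Divide $[0,h)$ into $5|\mathcal W|$ equal consecutive intervals, five for each $w$ in turn, and call them $J_{w,1},\dots,J_{w,5}$. For $Z_a<Z_b$ in $[0,h)$,
$$\kappa_{jb}-\kappa_{ja}=\mathbf 1\{Z_a+h<Z_j\le Z_b+h\}.\tag{15}$$

For an edge $uw$, let $\chi^{uw}=e_b-e_a$ with $Z_a\in J_{w,1}$ and $Z_b\in J_{w,5}$. For an edge $vw$, define $\chi^{vw}$ in the same way from $J_{w,2}$ and $J_{w,4}$. In each case, choose the two observations to carry the label that (10) or (12) requires.

Let $I_{vw}$ be the set of $j$ for which (15) equals 1 for the pair defining $\chi^{vw}$. It contains the observations in $J_{w,3}+h$, so we may assume it is nonempty. By the nesting of the intervals,
$$\bar\chi^{uw'}(j)\,\bar\chi^{vw}(j)=\theta_j^{-2}\,\mathbf 1\{w=w'\}\,\mathbf 1\{j\in I_{vw}\}.\tag{16}$$

For $\widehat D$, choose $a(u,v)$ with $X$-label $(u,1)$ and $Y$-label $(v,1)$. Choose $a(u)$ with $X$-label $(u,1)$ and $Y$-label $(1,2)$. Take all of these with $Z\in[h,2h)$. Use the weights (10), with $g_w$ replaced by $g_{vw}=\sum_{j\in I_{vw}}\theta_j^{-3}$.

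The three entrywise products that vanished before still vanish, so (11) holds. If $j\in I_{vw}$, then $Z_j\in[h,2h)$, and the window at $Z_j$ covers all of $[h,2h)$. For these $j$, we have $\bar\alpha^u(j)=0$ and $\overline{\alpha^u\circ\gamma^v}(j)=\mathbf 1\{u\sim v\}/\theta_j$. By (16), $-n\Lambda$ is the number of layered triangles.

For $\widehat H_{\mathrm w}$, use (12), with $g_w$ replaced by
$$g_{vw}=\sum_{j\in I_{vw}}2Z_j\theta_j^{-2}\quad(w\in\mathcal W_1),\qquad g_{vw}=\sum_{j\in I_{vw}}\theta_j^{-2}\quad(w\in\mathcal W_2).$$
The intervals of $\mathcal W_1$ come first, so $k(Z_j,Z_l)=2Z_j$ for $j\in I_{vw_1}$ and $l\in I_{vw_2}$. By (16), $T(\alpha^u,\delta^v)=0$ and $n^2\Lambda$ is the number of layered four-cycles.

In both cases $g_{vw}\ge n^{-3}$, and the $g_{vw}$ are obtained from prefix sums.

**(b)** Divide $[1/2,1)$ into $2N$ equal intervals $J_w$, with those of $\mathcal W_1$ first, and divide each into thirds. With probability $1-o(1)$, any two $Z_i$ differ by at least $n^{-3}$ and each $J_w$ contains at most $n/N$ observations.

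For this construction, index the observations in increasing order of $Z$. The algorithm still receives them in their original order. Then $R=I-A^{-1}$, $\mu_l\le n^4$, and $1/\mu_l\le2(Z_{l+1}-Z_l)$.

Let $p,\dots,q$ be the indices in $J_w$, and write $\sigma_l=\mu_l(f_{l+1}-f_l)$. The equations $(Af)_l=0$ for $p<l<q$ are solved by the recursion
$$f_{l+1}=f_l+\sigma_l/\mu_l,\qquad \sigma_{l+1}=\sigma_l+f_{l+1}.$$
Let $\phi$ and $\psi$ be the solutions with $(f_p,\sigma_p)=(1,0)$ and $(0,1)$. Clearly $\phi_l\ge1$.

One step multiplies $\max\{|f_l|,|\sigma_l|/\sqrt n\}$ by at most $(1+\sqrt n/\mu_l)(1+1/\sqrt n)$. The total growth over $J_w$ is therefore at most
$$\exp\big(2\sqrt n\,|J_w|+\sqrt n/N\big)\le\exp(2\sqrt n/N)=n^{O(1)}.$$
The same bound controls the growth of rounding errors, so $O(\log n)$ digits suffice. Each step has determinant one, which gives $\mu_l(\phi_l\psi_{l+1}-\phi_{l+1}\psi_l)=1$. Hence $\zeta_l=\psi_l/\phi_l$ is strictly increasing, with increments $1/(\mu_l\phi_l\phi_{l+1})\ge n^{-O(1)}$.

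For an edge $vw$, choose $i_1<i_2$ in the first third of $J_w$ and $i_3<i_4$ in the last third, all with the $Y$-label required by (14). Let $\Psi$ be the continuous function that is 0 outside $(\zeta_{i_1},\zeta_{i_4})$, is 1 on $[\zeta_{i_2},\zeta_{i_3}]$, and is affine on the two remaining intervals. Put $f_l=\phi_l\Psi(\zeta_l)$ for $p\le l\le q$ and $f_l=0$ otherwise, and let $y^{vw}=Af$.

Between consecutive chosen indices, endpoints included, $f$ is a linear combination of $\phi$ and $\psi$. It vanishes for $l\le i_1$ and for $l\ge i_4$. So $y^{vw}$ is supported on $\{i_1,i_2,i_3,i_4\}$. Its four entries have size $n^{O(1)}$, and each is computed from three values of $f$. Moreover, $Ry^{vw}=y^{vw}-f$.

For an edge $uw$, choose $a(u,w)$ in the middle third of $J_w$ with the required $X$-label. Then (13) holds with $\phi_{uw}=\phi_{a(u,w)}$. With the weights (14), $n^2\Lambda$ is the number of layered four-cycles. ∎

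**Remark 2.** Take $h$ constant in (a), or any $\lambda$ in (b). An algorithm with exponent $\tau\ge1$ on null samples then counts triangles in every $N$-vertex graph in time $\widetilde O(N^{2\tau})$. A nearly linear algorithm would thus count them in nearly quadratic time.

Any $\tau<3/2$ gives truly subcubic triangle detection, and hence truly subcubic Boolean matrix multiplication (Vassilevska Williams and Williams, 2018). This is at present known only through algebraic fast matrix multiplication, which our reductions do not use. So even under the null, a polynomial improvement of the elementary $\widetilde O(n^{3/2})$ algorithm by elementary means would solve that open problem.

## 8 Discussion

For real variables, we have identified the cost of the three estimators of Sheng and Sriperumbudur (2019) with that of two basic graph problems. The distance estimator corresponds to triangles. The kernel estimators correspond to four-cycles under both smoothing methods, so the distinction does not come from the choice between local averaging and ridge regression. It reflects the difference between a single and a double integral over the conditioning variable.

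These results have three limits. First, whether four-cycles are strictly harder to count than triangles is open, and Corollary 7 shows that strictly separating the two measures is exactly that problem. Second, the reductions from graphs require error $n^{-C}$ for a large constant $C$, so they do not exclude faster, coarser approximations, which may suffice for testing. Third, Theorem 8 starts from dense graphs, and we have not shown that the exponents under the null equal the worst-case ones.
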